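# The Existence and Uniqueness of a Nash Equilibrium on Every Horizon for a Class of Non-Convex Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic mean field games with quadratic kinetic energy and pair interactions. The running interaction may contain a non-convex part that is radial, nondecreasing and constant near the origin. If the interaction paid at the free end is uniformly convex, and two explicit inequalities between forces hold, there is exactly one Nash equilibrium for every horizon and every population with finite second moment. No bound on second derivatives is required, and the action need not be convex for any horizon.

**Contents.** Acknowledgments · 1. Introduction · 2. Initial Assumptions · 3. A Unique Nash Equilibrium · 4. The Existence of Optimal Cost · 5. The Second Variation along Solutions of the Euler–Lagrange Equation · 6. The Differentiability of $\hat u$ and its Master Equation · 7. The Limits of Uniqueness · 8. Conclusion · References

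## Acknowledgments

The model, the notation, and the idea that one part of the cost can make up for another come from Block and Reyes Rivas [BR].

## 1. Introduction

Uniqueness on long horizons usually rests on Lasry–Lions monotonicity [LL], or on displacement monotonicity and related convexity conditions [Ah, GM, GMMZ, MM, BWYY]. Without them one has short-time results [GS, BF] and long-time counterexamples [BF, BC]. Block and Reyes Rivas [BR] observe that only the total action has to be convex. They obtain this when $T^2\|\nabla^2\Phi\|_\infty+T\|\nabla^2\Psi\|_\infty$ is small, where $\Phi$ and $\Psi$ are the running and initial interactions. The semi-monotone, anti-monotone and hidden monotone regimes [JM, MZ, BM] also balance second derivatives of the data. Graber and Mészáros [GrM] give two conditions on the best response map and conjecture that further criteria exist.

We prove a criterion that needs neither a short horizon nor a convex action. It applies to noiseless games with quadratic kinetic energy and uniformly convex $\Psi$. The non-convex part of $\Phi$ must be radial, nondecreasing and constant near the origin, and its force must obey the explicit bounds (H2) and (H3) below. The equilibrium is then unique for every horizon and population (Theorem 1). If the parts of the data are also $C^2$ with bounded Hessians, of any size, the master equation has a global classical solution (Theorem 3).

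For example, let $\Psi=|x|^2/2$, and let the force at distance $r$ be $r+w(r)$. Here $w$ may be *any* uniformly continuous function with values in $[0,\frac12]$ that vanishes on $[0,1]$. We know of no earlier uniqueness theorem for noiseless games that covers all populations and admits interactions that are not semiconvex.

The mechanism is that two players who are far enough apart keep separating. A radial variation of their relative position is therefore a shift in time, and the radial curvature of $\Phi$ integrates out of the second variation. What remains is a three-player term with a good sign.

Two further results, both without an external potential, describe what happens outside this setting.

* If $\Psi=0$ and the force is $r+w(r)$, with $w\in C^1$ vanishing on $[0,1]$, uniqueness on all horizons is decided by a half-derivative of $w$, up to an explicit error that must be small (Theorem 4). Smallness of $w$ in $C^\alpha$ suffices exactly when $\alpha>\frac12$.
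* If $\Phi$ and $\Psi$ are Schwartz functions, uniqueness on all horizons for all smooth densities forces $\Phi$ to be Lasry–Lions monotone (Theorem 5).

Adding a total derivative to a second variation goes back to Legendre and Jacobi. That expansion can keep a flow smooth is known in gas dynamics [Gr]. The use of characteristics and finite populations follows [GS, GM], and the relaxation in Section 4 is standard [BCS]. Finding a second equilibrium by showing that a first is not a minimizer appears in [BC].

## 2. Initial Assumptions

As in [BR], positions are prescribed at time $T$ and $\Psi$ is paid at time $0$. Reversing time gives the more common convention. Let $\Omega=(0,1)$ and $\mathbb H=L^2(\Omega;\mathbb R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a matrix $A$ we write $A[\eta]=A\eta\cdot\eta$.

Throughout, $L(q,v)=\frac12|v|^2+V(q)$. The functions $V,\Phi,\Psi\in C^1(\mathbb R^d)$ are bounded from below and have uniformly continuous gradients, and $\Phi,\Psi$ are even. Set
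$$F(q,X)=V(q)+\int_\Omega\Phi(q-X(\omega))\,d\omega,\qquad G(q,X)=\int_\Omega\Psi(q-X(\omega))\,d\omega .$$
If the population follows $\gamma\in H^1(0,T;\mathbb H)$, a player who follows $x\in H^1(0,T;\mathbb R^d)$ pays
$$B_0^T(x;\gamma)=\int_0^T\tfrac12|\dot x|^2+F(x,\gamma(t))\,dt+G(x(0),\gamma(0)).$$
We call $\gamma$ a *Nash equilibrium ending at* $X$ if $\gamma(T)=X$ and, for almost every $\omega$, the path $\gamma(\cdot,\omega)$ minimizes $B_0^T(\cdot\,;\gamma)$ among paths ending at $X(\omega)$. Players with the same end point may choose different paths.

With $I(z)=\int_0^T\Phi(z)\,dt+\Psi(z(0))$, the total action is
$$\hat{\mathcal B}_0^T(\gamma)=\int_\Omega\int_0^TL(\gamma,\dot\gamma)\,dt\,d\omega+\frac12\int_{\Omega^2}I\big(\gamma(\cdot,\omega)-\gamma(\cdot,\tilde\omega)\big)\,d\omega\,d\tilde\omega .$$
Its infimum under the constraint $\gamma(T)=X$ is $\hat U(T,X)$.

The maps $\mathcal F(X)=\nabla_qF(X(\cdot),X)$ and $\mathcal G(X)=\nabla_qG(X(\cdot),X)$ are uniformly continuous on $\mathbb H$. By the players' first-order conditions, every Nash equilibrium is a $C^2$ solution of the Euler–Lagrange equation
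$$\ddot\gamma=\mathcal F(\gamma),\qquad \dot\gamma(0)=\mathcal G(\gamma(0)).\tag{1}$$

Our criterion asks for constants $\lambda\ge0$, $c\ge0$ and $\ell>0$ with the following properties.

**(H1)** The function $V-\frac\lambda2|\cdot|^2$ is convex, and
$$\Phi+\tfrac\lambda2|\cdot|^2=K+W,\qquad W(x)=\int_0^{|x|}w(r)\,dr,$$
where $K$ is convex, and $w\ge0$ is uniformly continuous and vanishes on $[0,\ell]$.

**(H2)** Whenever $|x-y|\ge\ell$,
$$(\nabla K(x)-\nabla K(y))\cdot(x-y)\ \ge\ 2\,\nabla W(y)\cdot(x-y).$$

**(H3)** The function $\Psi-\frac c2|\cdot|^2$ is convex, and $w(r)\le c^2r$ for all $r$.

The case $w=0$ is the displacement convex one. For the master equation we add:

**(H4)** The functions $V,K,W,\Psi$ are $C^2$ with bounded Hessians.

**Examples.**

(a) If $K-\frac k2|\cdot|^2$ is convex and $0\le w\le k\ell/2$, then (H2) holds. The example in the introduction has $V=0$, $\lambda=0$ and $k=\ell=c=1$.

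(b) If $K$ is strictly convex, then (H2) holds for all $w\geq 0$ that are supported in a fixed $[\ell,R]$ and uniformly small enough. Indeed, $(\nabla K(y+\ell e)-\nabla K(y))\cdot e$ has a positive minimum over $|y|\le R$ and $|e|=1$. Taking $K=\sqrt{1+|x|^2}$ gives examples with bounded force.

(c) Suppose players attract each other only within a finite range, so that $\nabla\Phi(x)=\beta\chi(|x|)x$ with $\beta>0$. Let $\chi$ be continuous and compactly supported, with $\chi=1$ on $[0,1]$ and $0\le r\chi(r)\le1$. Then (H1)–(H3) hold as soon as $V-\frac{3\beta}2|\cdot|^2$ and $\Psi-\frac{\sqrt\beta}2|\cdot|^2$ are convex, *however abrupt the cutoff is*. The confinement needed for displacement convexity tends to infinity as the cutoff sharpens.

To verify (c), take $\lambda=3\beta$, $c=\sqrt\beta$ and $\ell=\frac34$. Let $K$ be radial with derivative $h(r)=\max\{3\beta r,\min\{4\beta r,3\beta\}\}$. Then $k(r)=h(r)-3\beta r$ and $w(r)$ are nonnegative, and their sum is $\beta r\chi(r)\le\beta\min\{1,r\}$. This gives (H3). Put $e=(x-y)/|x-y|$. If $y\cdot e\le0$, then (H2) is trivial. Otherwise $x\cdot e>0$, and (H2) follows from $3\beta\ell>2\beta\ge k+2w$.

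When $V=0$, convexity of $\hat{\mathcal B}_0^T$ for every end point forces $\nabla^2\Phi\ge-\pi^2/T^2$ in distributions. To see this, take two equal clusters at constant separation, vary the separation by $\sin(\pi t/T)e$, and mollify in the separation. So if $w'$ is unbounded below in the introductory example, the action is convex for no $T>0$. That example is not Lasry–Lions monotone either, since this would require $\Phi\le\Phi(0)$.

## 3. A Unique Nash Equilibrium

We state the main result and reduce it to Propositions 1 and 2, whose proofs do not use it.

**Theorem 1.** *Assume (H1)–(H3). For every $T>0$ and $X\in\mathbb H$ there is exactly one Nash equilibrium $t\mapsto\gamma_T^t[X]$ ending at $X$. Among paths ending at $X$, it is the only solution of (1) and the only minimizer of $\hat{\mathcal B}_0^T$. Moreover,*
$$\|\gamma_T^t[X]-\gamma_T^t[X']\|\le\|X-X'\|\qquad(0\le t\le T),\tag{2}$$
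*and $\hat U(T,\cdot)$ is convex and continuously differentiable.*

*Proof.* The main step is a monotonicity property.

**Claim 1.** *Any two solutions of (1) satisfy $\langle\dot\gamma-\dot\gamma',\gamma-\gamma'\rangle\ge0$ at all times.*

*Proof of Claim 1.* Since $w$ is uniformly continuous and $w(r)/r$ is bounded, $\nabla W$ and $\nabla K$ are uniformly continuous. Mollify $V,K,\Psi$ with an even kernel at scale $1/n$. Mollify $w$, extended by zero, with a kernel supported in $(0,1/n)$. Define $\Phi_n$ by the formula in (H1). The new data satisfy (H1), (H3) and (H4).

The gradients of $V,K,W,\Psi$ change uniformly by at most some $\delta_n\to0$, so (H2) holds up to an error $4\delta_n|x-y|$. Adding $2\delta_n|x|^2/\ell$ to $K_n$ restores (H2) and keeps $\Phi_n$ bounded from below. The resulting maps $\mathcal F_n,\mathcal G_n$ converge to $\mathcal F,\mathcal G$ uniformly on bounded sets.

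For these data, Proposition 2 provides a field $P_n(t,X)$ that obeys the chain rule and satisfies
$$\partial_tP_n+DP_n\,P_n=\mathcal F_n,\qquad P_n(0,\cdot)=\mathcal G_n,\qquad\langle DP_n\,\xi,\xi\rangle\ge0 .$$
Let $\gamma$ solve (1) for the original data, and put $E_n=\dot\gamma-P_n(t,\gamma)$. Then
$$\dot E_n=(\mathcal F-\mathcal F_n)(\gamma)-DP_n\,E_n .$$
The last term cannot increase $\|E_n\|$, so
$$\|E_n(t)\|\le\|(\mathcal G-\mathcal G_n)(\gamma(0))\|+\int_0^t\|(\mathcal F-\mathcal F_n)(\gamma)\|\,ds\longrightarrow0 .$$
Thus $\dot\gamma=\lim P_n(t,\gamma)$, and likewise for $\gamma'$. Each $P_n(t,\cdot)$ is monotone, which proves the claim. $\square$

By Claim 1, $\|\gamma(t)-\gamma'(t)\|$ is nondecreasing. Hence at most one solution of (1) ends at $X$. Proposition 1(c) gives existence and the statement about minimizers, and (2) follows.

Let $p(X)$ be the velocity of the equilibrium at time $T$, so that $p(X)=\mathcal G(\gamma(0))+\int_0^T\mathcal F(\gamma)\,dt$. It is continuous by (2) and monotone by Claim 1. The competitor $\gamma+h$ gives
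$$\hat U(T,X+h)\le\hat U(T,X)+\langle p(X),h\rangle+o(\|h\|),$$
uniformly in $X$. Exchanging $X$ and $X+h$ shows that $\nabla_X\hat U=p$. So $\hat U(T,\cdot)$ is $C^1$ and convex. $\blacksquare$

## 4. The Existence of Optimal Cost

Without convexity we cannot rely on weak lower semicontinuity in $\mathbb H$, so we minimize over laws. For a probability measure $\pi$ on $C([0,T];\mathbb R^d)$, put
$$\mathcal E(\pi)=\int\!\!\int_0^TL(x,\dot x)\,dt\,d\pi(x)+\frac12\iint I(x-y)\,d\pi(x)\,d\pi(y),$$
where paths outside $H^1$ have infinite cost. Then $\hat{\mathcal B}_0^T(\gamma)=\mathcal E(\operatorname{law}\gamma)$. Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moment. A *minimizer for* $\mu$ is a minimizer of $\mathcal E$ among laws with marginal $\mu$ at time $T$. This section does not use (H1)–(H4).

**Proposition 1.**

*(a) A minimizer for $\mu$ exists, and every $\gamma$ whose law is a minimizer is a Nash equilibrium.*

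*(b) If $\mu_n\to\mu$ in the quadratic Wasserstein distance, any sequence of minimizers for $\mu_n$ has a subsequence converging weakly to a minimizer for $\mu$.*

*(c) Suppose that for each $X$ at most one equilibrium ends at $X$. Then exactly one does. It is the only minimizer of $\hat{\mathcal B}_0^T$ ending at $X$, and its law depends only on the law of $X$.*

*(d) Suppose $V,\Phi,\Psi$ are $C^2$ with bounded Hessians. Against any $\gamma$, at most one optimal path ends at $q$, for almost every $q$. Consequently, if $X$ has an absolutely continuous law $\mu$, every minimizer for $\mu$ is the law of an equilibrium ending at $X$.*

*Proof.* (a) Constant paths have finite cost. A bound on $\mathcal E$ bounds the mean kinetic energy, so minimizing sequences are tight by Arzelà–Ascoli. Both integrands are lower semicontinuous and bounded from below. Hence a minimizer $\pi$ exists.

Let $\gamma$ have law $\pi$. Take a measurable $A\subset\Omega$ and $h\in H^1$ with $h(T)=0$, and let $\pi'$ be the law of $\gamma+\mathbf 1_Ah$. Differentiating $\mathcal E((1-s)\pi+s\pi')$ at $s=0$ gives
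$$\int_A B_0^T(\gamma(\cdot,\omega)+h;\gamma)-B_0^T(\gamma(\cdot,\omega);\gamma)\,d\omega\ge0 .$$
Since $A$ is arbitrary and $h$ can range over a countable dense set, $\gamma$ is an equilibrium.

(b) Translate the paths of a minimizer for $\mu$ by constants, according to an optimal coupling of $\mu$ and $\mu_n$. This shows that the minimal value is upper semicontinuous in $\mu$. Tightness and lower semicontinuity then give the assertion.

(c) Let $\mu$ be the law of $X$. Disintegrate a minimizer over the end point as $\pi=\int\pi_q\,d\mu(q)$, and realize on $\Omega$ a pair $(\gamma,\gamma')$ with law $\int\pi_q\otimes\pi_q\,d\mu(q)$. These are two equilibria with the same end point, so they coincide. Hence $\pi_q=\delta_{x_q}$ for $\mu$-almost every $q$.

The collective path $\omega\mapsto x_{X(\omega)}$ has law $\pi$ and ends at $X$. It is therefore an equilibrium and a minimizer of $\hat{\mathcal B}_0^T$. Any other minimizer ending at $X$ has the same cost, so it is an equilibrium by (a), and must be the same path.

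(d) The optimal cost $u(q)=\inf\{B_0^T(x+q;\gamma):x(T)=0\}$ is finite and semiconcave, hence differentiable almost everywhere. If $x$ is optimal and ends at $q$, its first-order conditions give
$$u(q+h)\le B_0^T(x+h;\gamma)\le u(q)+\dot x(T)\cdot h+C|h|^2 .$$
At a point of differentiability this forces $\dot x(T)=\nabla u(q)$, which determines $x$. So $\pi_q$ is again a Dirac mass for almost every $q$, and we conclude as in (c). $\blacksquare$

## 5. The Second Variation along Solutions of the Euler–Lagrange Equation

Assume (H1)–(H4), and let $\gamma$ solve (1). A *trajectory* is a solution of
$$\ddot x=\nabla_qF(x,\gamma(t)),\qquad\dot x(0)=\nabla_qG(x(0),\gamma(0)).\tag{3}$$
Almost every $\gamma(\cdot,\omega)$ is a trajectory.

**Theorem 2.** *Under (H1)–(H4), for all $T>0$, $\xi\in H^1(0,T;\mathbb H)$, $\eta\in H^1(0,T;\mathbb R^d)$ and every trajectory $x$,*
$$\langle D\mathcal G(\gamma(0))\xi(0),\xi(0)\rangle+\int_0^T\|\dot\xi\|^2+\langle D\mathcal F(\gamma)\xi,\xi\rangle\,dt\ge0,\tag{4}$$
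$$\nabla_{qq}G(x(0),\gamma(0))[\eta(0)]+\int_0^T|\dot\eta|^2+\nabla_{qq}F(x,\gamma)[\eta]\,dt\ge0 .\tag{5}$$

Here $D$ is the Gateaux derivative. No condition is imposed on $\xi(T)$ or $\eta(T)$.

*Proof.* If $c=0$, then $W=0$ and all terms are nonnegative. So assume $c>0$. For two trajectories $x,y$, write $z=x-y$, $r=|z|$ and $e=z/r$.

**Claim 2.** *On the set $\{r>\ell\}$,*
$$e\cdot\ddot z\ \ge\ \int_\Omega|e\cdot\nabla W(x-\gamma)|+|e\cdot\nabla W(y-\gamma)|\,d\omega .\tag{6}$$
*This set is empty or a half-line, and $\dot r>0$ on it. If $t_0$ is its left end, then $w(r)/\dot r\le c+\|w'\|_\infty(t-t_0)$ there. The term $c$ can be omitted unless $r(0)>\ell$.*

*Proof of Claim 2.* Fix $\omega$, and put $x'=x-\gamma(t,\omega)$ and $y'=y-\gamma(t,\omega)$. Let
$$a=e\cdot\nabla W(x'),\qquad b=e\cdot\nabla W(y'),\qquad k=e\cdot(\nabla K(x')-\nabla K(y')).$$
Convexity of $K$ and (H2), used in both orders, give $k\ge\max\{0,2b,-2a\}$. Since $w\ge0$ and $e\cdot x'>e\cdot y'$, we cannot have $a<0<b$. Therefore $k\ge2a^-+2b^+$, that is,
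$$k+a-b\ge|a|+|b| .$$
By (H1) and (3), $e\cdot\ddot z\ge\int_\Omega(k+a-b)\,d\omega$. This proves (6).

It follows that $\ddot r\ge e\cdot\ddot z\ge0$ on each component of $\{r>\ell\}$. Let $t_0$ be the left end of a component. Either $r(t_0)=\ell$, or $t_0=0$ and $r(0)>\ell$. In the second case $\dot r(0)\ge c\,r(0)$ by (H3). In both cases convexity gives $\dot r>0$ on the component, so the component is unbounded. Convexity also gives
$$w(r(t))\le w(r(t_0))+\|w'\|_\infty(t-t_0)\,\dot r(t).$$
In the first case $w(r(t_0))=0$. In the second, $w(r(0))\le c^2r(0)\le c\,\dot r(t)$. $\square$

Given $\eta\in H^1$, define the *time shift* $\tau=(e\cdot\eta)/\dot r$ on $\{r>\ell\}$, and $\tau=0$ elsewhere. Put $g=\nabla W(z)$. By Claim 2, $|\tau g|\le(c+T\|w'\|_\infty)|\eta|$.

**Claim 3.** *We have*
$$c|\eta(0)|^2+\int_0^T\nabla^2W(z)[\eta]\,dt\ \ge\ \int_0^T\tau^2\,g\cdot\ddot z-2\tau\,g\cdot\dot\eta\,dt .\tag{7}$$

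*Proof of Claim 3.* Both integrands vanish where $r\le\ell$. Where $r>\ell$, the vector $\eta-\tau\dot z$ is orthogonal to $e$. Hence
$$N:=2\tau\,g\cdot\eta-\tau^2\,g\cdot\dot z=\frac{w(r)}{\dot r}(e\cdot\eta)^2\ge0,$$
and the terms containing $\dot\tau$ cancel in $\dot N$. This leaves
$$\dot N=2\tau\,\nabla^2W(z)\dot z\cdot\eta-\tau^2\nabla^2W(z)[\dot z]+2\tau\,g\cdot\dot\eta-\tau^2g\cdot\ddot z .$$
On $e^\perp$ the Hessian of $W$ is multiplication by $w(r)/r$. Expanding $\nabla^2W(z)[\eta-\tau\dot z]$ therefore gives the identity
$$\nabla^2W(z)[\eta]=\dot N+\frac{w(r)}r|\eta-\tau\dot z|^2+\tau^2g\cdot\ddot z-2\tau\,g\cdot\dot\eta .$$

Integrate from $t_0+s$ to $T$ and let $s\downarrow0$. The second and third terms on the right are nonnegative, so monotone convergence applies to them. We have $N(T)\ge0$. By Claim 2, the limit of $N(t_0+s)$ is at most $c|\eta(0)|^2$. This proves (7). $\square$

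We now prove (4). For labels $\omega_i,\omega_j$, let $z_{ij}$ and $\eta_{ij}$ be the differences of $\gamma$ and of $\xi$, and let $\tau_{ij},g_{ij}$ be the associated quantities. Then $\tau_{ij}=\tau_{ji}$ and $g_{ij}=-g_{ji}$. Since $\|\xi\|^2\ge\frac12\int_{\Omega^2}|\eta_{12}|^2$, conditions (H1) and (H3) give
$$\langle D\mathcal F\xi,\xi\rangle=\int_\Omega\nabla^2V[\xi]+\frac12\int_{\Omega^2}\nabla^2\Phi(z_{12})[\eta_{12}]\ge\frac12\int_{\Omega^2}\nabla^2W(z_{12})[\eta_{12}],$$
$$\langle D\mathcal G\xi,\xi\rangle\ge\frac c2\int_{\Omega^2}|\eta_{12}|^2 .$$

Put $\zeta(t,\omega_1)=\int_\Omega\tau_{12}\,g_{12}\,d\omega_2$, which is square integrable by the bound on $|\tau g|$. Averaging (7) shows that the left side of (4) is at least
$$\int_0^T\Big(\|\dot\xi\|^2-2\langle\zeta,\dot\xi\rangle+\frac12\int_{\Omega^2}\tau_{12}^2\,g_{12}\cdot\ddot z_{12}\Big)dt .$$
Apply (6), and use the symmetries $1\leftrightarrow2$ and then $2\leftrightarrow3$:
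$$\frac12\int_{\Omega^2}\tau_{12}^2\,g_{12}\cdot\ddot z_{12}\ \ge\int_{\Omega^3}\tau_{12}^2|g_{12}\cdot g_{13}|=\int_{\Omega^3}\frac{\tau_{12}^2+\tau_{13}^2}2|g_{12}\cdot g_{13}|\ \ge\int_{\Omega^3}\tau_{12}\tau_{13}\,g_{12}\cdot g_{13}=\|\zeta\|^2 .$$
So the left side of (4) is at least $\int_0^T\|\dot\xi-\zeta\|^2dt\ge0$.

For (5), apply (7) to $z_j=x-\gamma(\cdot,\omega_j)$, with the same $\eta$ for every $\omega_j$. Put $\zeta=\int_\Omega\tau_2g_2\,d\omega_2$. Keeping only the first term in (6),
$$\int_\Omega\tau_2^2\,g_2\cdot\ddot z_2\ge\int_{\Omega^2}\tau_2^2|g_2\cdot g_3|\ge|\zeta|^2 .$$
Also $\nabla_{qq}F\ge\int_\Omega\nabla^2W(z_2)\,d\omega_2$ and $\nabla_{qq}G\ge c$. So the left side of (5) is at least $\int_0^T|\dot\eta-\zeta|^2dt\ge0$. $\blacksquare$

## 6. The Differentiability of $\hat u$ and its Master Equation

### 6.1. Inverting the Flow

We continue to assume (H1)–(H4). Maps such as $\mathcal F$ are generally not of Fréchet class $C^1$ on $\mathbb H$ (see [GM]), so we use a weaker notion. Call a map between Hilbert spaces *regular* if it has a locally bounded Gateaux derivative, and this derivative and its adjoint are strongly continuous functions of the point. Regular maps are locally Lipschitz, obey the chain rule, and are closed under composition. A real-valued regular map has a continuous gradient, so it is $C^1$.

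By dominated convergence, $F,G,\nabla_qF,\nabla_qG,\mathcal F,\mathcal G$ are regular. The last four are globally Lipschitz. Let $S_t(Y)$ be the solution of (1) starting at $Y$. Let $s_t(y,Y)$ be the corresponding trajectory (3) starting at $y$, so that $S_t(Y)(\omega)=s_t(Y(\omega),Y)$.

These maps and their velocities are Lipschitz in $(y,Y)$, locally uniformly in $t$. They are also regular in $(t,y,Y)$. Indeed, their derivatives solve the linearized equations. The solution operators of those equations are uniformly norm-convergent series of iterated integrals, in which each term and its adjoint are strongly continuous.

**Proposition 2.** *Under (H1)–(H4), the map $\Theta(t,y,Y)=(t,s_t(y,Y),S_t(Y))$ is a bijection of $[0,\infty)\times\mathbb R^d\times\mathbb H$. Its inverse is regular, and is Lipschitz in the last two variables, locally uniformly in $t$. The field $P(t,X)=\dot S_t(S_t^{-1}X)$ is regular and satisfies*
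$$\partial_tP+DP\,P=\mathcal F,\qquad P(0,\cdot)=\mathcal G,\qquad\langle DP\,\xi,\xi\rangle\ge0\quad(\xi\in\mathbb H).$$

*Proof.* The path $\xi(t)=DS_t(Y)h$ solves the linearization of (1). Integrating by parts, the left side of (4) equals $\langle\dot\xi(T),\xi(T)\rangle$. Since $T$ is arbitrary,
$$\langle\dot\xi(t),\xi(t)\rangle\ge0,\qquad\text{and hence}\qquad\|DS_t(Y)h\|\ge\|h\| .\tag{8}$$

The step functions that are constant on $n$ equal intervals form an invariant finite-dimensional subspace, on which $S_t$ is $C^1$. Hadamard's theorem states that a $C^1$ self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism. So on this subspace $S_t$ is a bijection with a $1$-Lipschitz inverse. By density, $\|S_tY-S_tY'\|\ge\|Y-Y'\|$ on all of $\mathbb H$. The range of $S_t$ is closed and dense, so $S_t$ is bijective.

The operators $DS_t(Y)$ are norm-continuous in $t$, satisfy (8), and start at the identity. By the method of continuity they are invertible.

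In the same way, (5) shows that $\eta(t)=\partial_ys_t(y,Y)h$ satisfies $\dot\eta\cdot\eta\ge0$. So $s_t(\cdot,Y)$ is a diffeomorphism with a $1$-Lipschitz inverse.

Since $\Theta$ is triangular, it is bijective, its inverse is locally Lipschitz and has the stated Lipschitz property, and $D\Theta$ has a locally bounded inverse. It follows that $\Theta^{-1}$ has Gateaux derivative $(D\Theta)^{-1}$. The formula $A^{-1}-A_0^{-1}=A^{-1}(A_0-A)A_0^{-1}$, applied also to the adjoints, gives strong continuity.

Differentiating $P(t,S_tY)=\dot S_tY$ in $t$ gives the equation for $P$. Differentiating it in $Y$ gives $DP\,\xi(t)=\dot\xi(t)$, and the sign follows from (8). $\blacksquare$

The proof of Theorem 1 is now complete.

### 6.2. The Master Equation for $\hat u$

Let $\hat u(t,q;X)$ be the least value of $B_0^t(x;\gamma_t[X])$ over paths with $x(t)=q$.

**Theorem 3.** *Assume (H1)–(H4). Then $\hat u$ is $C^1$ on $[0,\infty)\times\mathbb R^d\times\mathbb H$, is convex in $q$, and depends on $X$ only through its law. The gradient $\nabla_q\hat u$ is Lipschitz in $(q,X)$, locally uniformly in $t$. Moreover,*
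$$\partial_t\hat u+\tfrac12|\nabla_q\hat u|^2+\big\langle\nabla_X\hat u,\nabla_q\hat u(t,X(\cdot);X)\big\rangle=F(q,X),\qquad\hat u(0,q;X)=G(q,X).\tag{9}$$
*It is the only $C^1$ solution of (9) with this Lipschitz property.*

*Proof.* Define $v$ by
$$v\circ\Theta(t,y,Y)=B_0^t\big(s_\cdot(y,Y);S_\cdot(Y)\big).$$
It is $C^1$ by Proposition 2. Differentiating in $y$ and integrating by parts with (3) gives $\nabla_qv\circ\Theta=\dot s_t$. Hence $\nabla_qv$ has the Lipschitz property, and $\nabla_{qq}v[\eta]=\dot\eta\cdot\eta\ge0$. It also follows that $\nabla_qv(t,X(\cdot);X)=P(t,X)$. Differentiating the definition in $t$ now gives (9).

Next let $v$ be any $C^1$ solution of (9) with the Lipschitz property. Solve $\dot\gamma(t,\omega)=\nabla_qv(t,\gamma(t,\omega);\gamma(t))$ backward from $\gamma(T)=X$, and put $u(t,q)=v(t,q;\gamma(t))$. By (9),
$$\partial_tu+\tfrac12|\nabla_qu|^2=F(q,\gamma(t)),\qquad u(0,q)=G(q,\gamma(0)).$$
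So every path $x$ satisfies
$$B_0^T(x;\gamma)=u(T,x(T))+\frac12\int_0^T|\dot x-\nabla_qu(t,x)|^2\,dt .$$
Thus $\gamma$ is an equilibrium and $u(T,\cdot)$ is the optimal cost against it. Theorem 1 gives $v=\hat u$. Dependence on the law alone follows from Proposition 1(c). $\blacksquare$

## 7. The Limits of Uniqueness

In this section $V=0$, and (H1)–(H4) are no longer assumed.

We first note that the constant in (H3) cannot be improved if (2) is to hold. Take $\Psi=\frac c2|x|^2$ with $c>0$, and a quadratic $K$ large enough for (H2). Let a smooth $w$ fall from $w_0>c^2\rho$ at some $\rho>\ell$ to $0$ at $\rho+\theta$. The separation of two equal clusters solves $\ddot z=\nabla\Phi(z)$ with $\dot z(0)=cz(0)$. Start at $|z(0)|=\rho$, with the radial variation $\eta(0)=1$. At the end of the fall, as $\theta\to0$,
$$\eta\to1,\qquad\dot\eta\to c-\frac{w_0}{c\rho}<0 .$$
Nearby solutions of (1) then approach each other.

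### 7.1. The Threshold without an Initial Cost

When $\Psi=0$ the players start at rest, and the size of the force no longer decides uniqueness. Let
$$\Psi=0,\qquad\Phi(x)=\tfrac12|x|^2+\int_0^{|x|}w(r)\,dr,\tag{10}$$
where $w\in C^1$ vanishes on $[0,1]$, both $w$ and $w'$ are bounded, and $w$ may have either sign. Convexity of $\Phi$ requires $w'\ge-1$. We replace $w'$ by the Abel integral
$$\mathsf Aw(\rho)=\int_\rho^\infty\frac{w'(s)\,ds}{\sqrt{s^2-\rho^2}}=\int_\rho^\infty\frac{(w(s)-w(\rho))\,s\,ds}{(s^2-\rho^2)^{3/2}},$$
which is a derivative of order $\frac12$. Put
$$\delta=\|w\|_\infty,\qquad M=\delta+\int_0^\infty\sup_{|r-s|\le h}|w(r)-w(s)|\,\frac{dh}{h^{3/2}},\qquad\varepsilon=\sqrt{\delta M}\ge\delta .$$
The second formula for $\mathsf Aw$ gives $|\mathsf Aw(\rho)|\le2\delta$ for $\rho<\frac12$, and $|\mathsf Aw|\le2M$ everywhere.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for the game (10) whenever $C\varepsilon<1$.*

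*(i) If $\inf_{\rho>0}\mathsf Aw>-1+C\varepsilon$, there is exactly one Nash equilibrium for every $T>0$ and $X\in\mathbb H$.*

*(ii) If $\inf_{\rho>0}\mathsf Aw<-1-C\varepsilon$, then for every large $T$ there is a smooth compactly supported density such that at least two equilibria end at each $X$ with this law.*

*Proof.* By enlarging $C$ we may assume that $\delta$ and $\varepsilon$ are small. For $\eta\in H^1$ with $\eta(T)=0$, put
$$|\eta|_1^2=\int_0^T|\dot\eta|^2+|\eta|^2\,dt,\qquad Q_z(\eta)=\int_0^T|\dot\eta|^2+\nabla^2\Phi(z)[\eta]\,dt .$$
Note that $\sup|\eta|\le|\eta|_1$. We keep the notation $r=|z|$ and $e=z/r$.

**Claim 4.** *Let $z\in C^2$ satisfy $\dot z(0)=0$ and $|\ddot z-z|\le2\delta$. Write $z(0)=\rho e_0$ with $\rho\ge0$ and $|e_0|=1$. Then*
$$\Big|Q_z(\eta)-|\eta|_1^2-\mathsf Aw(\rho)\,(e_0\cdot\eta(0))^2\Big|\le C\varepsilon\,|\eta|_1^2 .$$

*Proof of Claim 4.* Extend $z$ to $[0,\infty)$ with the same bound, and extend $\eta$ by zero. The tangential part of $\nabla^2\Phi-\mathrm{Id}$ has norm at most $\delta$. It remains to estimate $\int w'(r)f^2\,dt$, where $f=e\cdot\eta$. Put $J(t)=\int_t^\infty w'(r(t'))\,dt'$.

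Suppose first that $\rho\ge\frac12$. Duhamel's formula gives
$$z=\rho\cosh t\,(e_0+O(\delta)),\qquad\dot z=\rho\sinh t\,(e_0+O(\delta)).$$
Hence $\dot r\ge t/4$, $\dot e=O(\delta)$, and $\ddot r=e\cdot\ddot z+r|\dot e|^2=r(1+O(\delta))$. Multiplying the last relation by $\dot r$ and integrating gives $\dot r^2=(r^2-\rho^2)(1+O(\delta))$. An integration by parts, valid also at $t=0$, yields
$$J(t)=\int_t^\infty\big(w(r(t'))-w(r(t))\big)\frac{\ddot r}{\dot r^2}\,dt'=\int_{r(t)}^\infty\big(w(s)-w(r(t))\big)\frac{(1+O(\delta))\,s\,ds}{(s^2-\rho^2)^{3/2}} .$$

The first form gives $|J|\le2\delta/\dot r\le8\delta/t$. In the second, the kernel is $O((s-r(t))^{-3/2})$. So $J=O(M)$ and $J(0)=\mathsf Aw(\rho)+O(\delta M)$. Splitting at $t=\delta/M$ gives $\int J^2=O(\varepsilon^2)$. Therefore
$$\int w'(r)f^2\,dt=J(0)f(0)^2+2\int Jf\dot f\,dt=\mathsf Aw(\rho)f(0)^2+O(\varepsilon)|\eta|_1^2 .$$

Now suppose that $\rho<\frac12$. The vector $b=\dot z-z$ satisfies $|\dot b+b|\le2\delta$, so $|b|\le\frac12$. Where $r\ge1$, this gives $\dot r\ge r/2$, $|\dot e|\le\frac12$ and $|\ddot r|\le2r$. So $\{r\ge1\}$ is empty or a half-line $[t_1,\infty)$. On it, the first form of $J$ gives $J=O(\delta e^{-(t-t_1)/2})$. Integrating by parts from $t_1$ gives $\int w'(r)f^2\,dt=O(\delta)|\eta|_1^2$. Since $|\mathsf Aw(\rho)|\le2\delta$, the claim follows. $\square$

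(i) Let $\gamma,\gamma'$ solve (1) with the same end point. Put $\xi=\gamma'-\gamma$, with mean $\bar\xi$ and pair differences $\eta_{12}$. For $0\le\theta\le1$, the pair differences $z^\theta_{12}$ of $\gamma+\theta\xi$ satisfy the hypotheses of Claim 4. Indeed, those hypotheses hold for $\gamma$ and $\gamma'$ and are preserved by convex combinations. Subtracting the two equations and testing against $\xi$ gives
$$0=\int_0^T|\dot{\bar\xi}|^2\,dt+\frac12\int_0^1\!\!\int_{\Omega^2}Q_{z_{12}^\theta}(\eta_{12})\,d\omega_1\,d\omega_2\,d\theta .$$
By Claim 4 each form $Q$ here is positive definite, so $\xi=0$. Existence follows from Proposition 1(c).

(ii) Choose $\rho$ with $\mathsf Aw(\rho)<-1-C\varepsilon$. Consider the two-body action
$$\mathcal I(z)=\int_0^T\tfrac12|\dot z|^2+\Phi(z)\,dt,$$
with $z(T)$ prescribed. Its minimizers solve $\ddot z=\nabla\Phi(z)$ with $\dot z(0)=0$, and they satisfy $Q_z\ge0$. For $\eta=\sinh(T-t)e_0$ we have $|\eta|_1^2=|\eta(0)|^2\coth T$. So for large $T$, Claim 4 shows that no minimizer has $|z(0)|=\rho$. Fix such a $T$.

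Let $\mu^s$ put mass $\frac12$ at each of $0$ and $se_1$. If $\bar x$ is the mean path of $\pi$, then
$$\mathcal E(\pi)=\frac12\int_0^T|\dot{\bar x}|^2\,dt+\frac12\iint\mathcal I(x-y)\,d\pi\,d\pi .$$
Also $\mathcal I(z)>0$ unless $z=0$. Hence every minimizer for $\mu^s$ gives mass $\frac12$ to each of the paths $(se_1\pm z)/2$, where $z$ minimizes $\mathcal I$ with $z(T)=se_1$.

Consider the weakly continuous quantity
$$\sigma(\pi)=2\iint\min\{|x(0)-y(0)|,2\rho\}\,d\pi\,d\pi .$$
On these minimizers it equals $\min\{|z(0)|,2\rho\}$, so it is never $\rho$. It is $0$ when $s=0$. It is $2\rho$ for some large $s=s_1$, because $|z(T)|\le C_T|z(0)|$.

Let $\mu_n^s$ be the mollification of $\mu^s$ by a compactly supported kernel at scale $1/n$. Suppose that each $\mu_n^s$ has only one minimizer $\pi_n^s$. By Proposition 1(b), $\sigma(\pi_n^s)$ is continuous in $s$, and for large $n$ it is below $\rho$ at $0$ and above $\rho$ at $s_1$. So it equals $\rho$ at some point of $[0,s_1]$. Letting $n\to\infty$ and using Proposition 1(b) again, we find a minimizer for some $\mu^s$ with $\sigma=\rho$. This is a contradiction.

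So some $\mu_n^s$ has two minimizers, and Proposition 1(d) finishes the proof. $\blacksquare$

**Corollary 1.** *For the games (10) and each $\alpha\in(\frac12,1]$, a sufficiently small $\|w\|_{C^\alpha}$ implies uniqueness for all $T$ and $X$. This fails for $\alpha=\frac12$, even for smooth densities.*

*Proof.* For $\alpha>\frac12$ we have $\varepsilon\le M\le C_\alpha\|w\|_{C^\alpha}$, so Theorem 4(i) applies.

Truncating and smoothing a small multiple of $-\sqrt s$ gives $g\in C_c^\infty(0,\infty)$ with arbitrarily small $C^{1/2}$ seminorm and $\int g(s)s^{-3/2}\,ds=-8$. Put $w(r)=\sqrt\theta\,g((r-2)/\theta)$. As $\theta\to0$, the seminorm is unchanged, $M$ stays bounded, $\delta\to0$, and $\mathsf Aw(2)\to-2$. So Theorem 4(ii) applies. $\blacksquare$

### 7.2. Short-Range Interactions

For rapidly decaying interactions, no compensation survives on all horizons. Write $\widehat\Phi(k)=\int\Phi(x)\cos(k\cdot x)\,dx$.

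**Theorem 5.** *Let $V=0$, and let $\Phi,\Psi$ be even Schwartz functions. If the equilibrium is unique for every $T$ and every $X$ with a smooth compactly supported density, then $\widehat\Phi\ge0$. The converse holds when $\widehat\Psi\ge0$.*

*Proof.* Suppose $\widehat\Phi(k)<0$. By continuity we may take $k\ne0$. Fix a smooth compactly supported density $\varphi$, and let $Y$ have density $R^{-d}\varphi(\cdot/R)$. Let $\gamma$ solve (1) with $\gamma(0)=Y$. Take $T=\theta R^{d/2}$, where $\theta$ is fixed and $R\to\infty$.

Put $m(t)=\|\gamma(t)-Y\|_{L^\infty}$. As long as $m\le1$, we have for $j=1,2$ and all $q$
$$|\nabla_q^jF(q,\gamma(t))|\le CR^{-d}\big(R^{-1}+m(t)\big),\qquad|\nabla_q^jG(q,Y)|\le CR^{-d-1}.$$
The factor $R^{-1}$ comes from moving one derivative onto the density, and the term $m$ from the mean value theorem. Gronwall's inequality in the time variable $R^{-d/2}t$ gives $m\le C_\theta/R$ on $[0,T]$. Therefore
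$$T^2\sup|\nabla_{qq}F|+T\sup|\nabla_{qq}G|\longrightarrow0 .$$
By the Poincaré argument of [BR], each player's cost is convex for a fixed end point, so $\gamma$ is an equilibrium. The same bound shows that the flow of (3) at time $T$ has derivative uniformly close to the identity. Thus $X=\gamma(T)$ has a smooth compactly supported density.

Let $h=k\cos(k\cdot Y)$. Then
$$\langle D\mathcal F(\gamma)h,h\rangle=\int_\Omega\nabla_{qq}F[h]-\int_{\Omega^2}\nabla^2\Phi(z_{12})h(\omega_1)\cdot h(\omega_2).$$
Up to $O(R^{-d-1})$, we may drop the first term, replace $\gamma$ by $Y$ in the second, and evaluate both densities at the same point. By the Riemann–Lebesgue lemma, the result is
$$R^{-d}\Big(\tfrac12|k|^4\,\widehat\Phi(k)\int\varphi^2+o(1)\Big).$$
So the second variation of $\hat{\mathcal B}_0^T$ in the direction $\sin(\pi t/T)h$ is at most
$$\frac1{2T}\Big(\pi^2|k|^2+\frac{\theta^2}2|k|^4\,\widehat\Phi(k)\int\varphi^2+o(1)\Big).$$
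This is negative if $\theta$, and then $R$, are large. Hence $\gamma$ is not a minimizer, and Proposition 1(d) gives a second equilibrium ending at $X$.

The converse is the argument of [LL]. Let two equilibria with laws $\pi,\pi'$ end at $X$. The mean losses from using each one's paths against the other are nonnegative, and their sum is
$$-\iint I(x-y)\,d(\pi-\pi')(x)\,d(\pi-\pi')(y)\le0 .$$
Both losses therefore vanish, and the equilibria coincide by Proposition 1(d). $\blacksquare$

## 8. Conclusion

Under (H1)–(H3), the game has exactly one Nash equilibrium for every horizon and every $X\in\mathbb H$, and its optimal cost is convex even when its action is not. With (H4), the master equation has a global classical solution. The reason is that the second variation only needs a sign along solutions of (1), and along those the separation of the players turns a condition on curvature into a condition on forces.

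Theorem 4 shows that, for the perturbed harmonic interactions (10), removing the initial cost raises the requirement by exactly half a derivative. Theorem 5 shows that for Schwartz interactions without confinement, Lasry–Lions monotonicity of $\Phi$ cannot be avoided. We have not treated noise, non-quadratic kinetic energies, or non-convex parts that are not radial.
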